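# Out-of-Distribution Optimality of Invariant Risk Minimization via a Single Clean Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) seeks a predictor with small worst-case risk over unseen domains, called the out-of-distribution (o.o.d.) risk. Toyota and Fukumizu (2024) proved that the bi-level IRM problem over continuous features minimizes this risk, provided that every invariance of the training domains is an invariance of all domains. We show that finitely many training domains can satisfy their hypotheses only if the response is independent of the invariant input. We then prove a stronger theorem whose hypotheses can be met. It requires training invariances to extend to just one domain, possibly unobserved, that has no spurious correlation. This suffices for recovering the invariant predictor from every covering training set exactly when the law of the response determines the average noise level. In regression, we also reduce the required feature dimension from $d_1$, the dimension of the invariant input, to $\min\{d_1,d_{\mathcal Y}+1\}$, which is sharp. Two training domains meet the new hypotheses in explicit models. Moreover, for every regression mechanism with a density and a continuous mean, a generic pair of domains meets them, with no smoothness restriction on the features.

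## 1 Introduction

A predictor fitted to data from a few sources may rely on correlations that disappear elsewhere. Arjovsky et al. (2019) measure this danger by the o.o.d. risk
$$
\mathcal R^{o.o.d.}(f):=\sup_{P\in\mathcal E}\mathcal R^P(f),\qquad \mathcal R^P(f):=\int l(f(x),y)\,dP,
$$
where $\mathcal E$ is a set of distributions on $\mathcal X\times\mathcal Y$, called domains. Only the training domains $\mathcal E_{tr}=\{P^1,\dots,P^K\}\subset\mathcal E$ are available to the learner.

A feature map $\Phi:\mathcal X\to\mathcal H=\mathbb R^{d_{\mathcal H}}$ is an *invariance* of a set of domains if the conditional law of $Y$ given $\Phi(X)$ is the same in all of them. Let $\mathcal I_{tr}$ and $\mathcal I$ be the sets of continuous invariances of $\mathcal E_{tr}$ and of $\mathcal E$. Let $\mathcal W$ be the set of continuous predictors on $\mathcal H$. We study the bi-level problem
$$
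\min_{\Phi\in\mathcal I_{tr},\ w\in\mathcal W}\ \sum_{e=1}^K\mathcal R^{P^e}(w\circ\Phi),\tag{1}
$$
and identify a solution with the predictor $w\circ\Phi$.

Toyota and Fukumizu (2024), hereafter TF, take $\mathcal X=\mathbb R^{d_1}\times\mathbb R^{d_2}$ and let $\mathcal E$ consist of all distributions with a given conditional law of $Y$ given $X_1$. Their main theorem says that, for the least square loss, every solution of (1) minimizes the o.o.d. risk if

- (i) $\mathcal I_{tr}=\mathcal I$;
- (ii) the training supports of $X_1$ cover $\mathbb R^{d_1}$;
- (iii) $d_{\mathcal H}\ge d_1$;
- (iv) $Y$ has a jointly continuous conditional density given $X_1$.

They prove a version for classification with non-deterministic labels. They leave open when (i) holds, and what happens when the invariant input is not a block of coordinates.

This paper answers both questions. Condition (i) fails in every nontrivial case. We replace it by a much weaker condition, prove that two domains can satisfy the new condition, and replace (iii) by the sharp bound. The invariant input may be any continuous function of $X$.

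Section 2 states the results, and Section 3 compares them with earlier work. Section 4 contains the proofs. Section 5 describes what remains open.

## 2 Main Results

Let $\mathcal X$ be a Polish space and $\pi:\mathcal X\to\mathbb R^{d_1}$ a continuous map, unknown to the learner. Fix a Markov kernel $z\mapsto Q_z$ from $\mathbb R^{d_1}$ to $\mathcal Y$, called the *mechanism*. Set
$$
\mathcal E:=\{P:\text{ under }P,\text{ the conditional law of }Y\text{ given }\pi(X)\text{ is }Q_{\pi(X)}\}.
$$
This set is convex. The *product setting* of TF is the case $\mathcal X=\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_2\geq1$ and $\pi(x)=x_1$. We write $\bar P=K^{-1}\sum_eP^e$, and $P_X$ for the input marginal of $P$.

Equality of two conditional laws means that they have a common version. For finitely many domains, pairwise equality yields one version $\kappa(h,dy)$ valid in all of them, namely the conditional law under their average.

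For a probability measure $\nu$ on $\mathcal X$, define the *clean domain*
$$
C^\nu(dx,dy):=\nu(dx)\,Q_{\pi(x)}(dy)\ \in\mathcal E .
$$
In a clean domain, $X$ carries no information about $Y$ beyond $\pi(X)$.

Our first result explains why a new theorem is needed.

**Proposition 1 (infeasibility of Condition (i)).** *In the product setting, suppose that $z\mapsto Q_z$ is continuous in total variation and is not constant. Then $\mathcal I_{tr}\ne\mathcal I$ for every finite or countable $\mathcal E_{tr}$ and every $d_{\mathcal H}\ge1$.*

By Scheffé's lemma, (iv) implies this continuity. Thus, for countable $\mathcal E_{tr}$, (i) and (iv) force $Y$ to be independent of $X_1$. Uncountably many training domains do not help. Under (i) every feasible predictor is a function of $x_1$ (TF, Lemma 4), so under (iv) each of its risks is positive, and the sum in (1) is infinite.

### 2.1 Case I: Least Square Loss

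Let $\mathcal Y=\mathbb R^{d_{\mathcal Y}}$ and $l(a,y)=\|y-a\|^2$. Throughout Case I, we assume that each $Q_z$ and each training response has a finite second moment, and that the mean $m(z)$ of $Q_z$ is continuous. TF's proof also uses the continuity of $m$. Put
$$
f^I:=m\circ\pi,\qquad V(z):=\int l(m(z),y)\,Q_z(dy).
$$
We call $Q$ *noise-identifiable* if the following holds: whenever two domains in $\mathcal E$ have the same law of $Y$, with finite second moment, they have the same average noise level $\int V\circ\pi\,dP_X$.

**Theorem 2 (o.o.d. optimality under the least square loss).** *Assume the following.*

- **(A)** *For each $\Phi\in\mathcal I_{tr}$ there is a probability measure $\nu$ with $\bar P_X\ll\nu$ such that $\Phi$ is an invariance of $\mathcal E_{tr}\cup\{C^\nu\}$.*
- **(B)** *Either $Q$ is noise-identifiable, or one can always take $\nu=\bar P_X$ in (A).*
- **(C)** *$\bar P_X$ has full support in $\mathcal X$.*
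- **(D)** *$d_{\mathcal H}\ge\min\{d_1,d_{\mathcal Y}+1\}$.*

*Then the minimum in (1) is attained, and*
$$
\mathop{\rm arg\,min}_{\Phi\in\mathcal I_{tr},\,w\in\mathcal W}\ \sum_{e=1}^K\mathcal R^{P^e}(w\circ\Phi)\ =\ \{f^I\}\ \subset\ \mathop{\rm arg\,min}_{f\text{ measurable}}\mathcal R^{o.o.d.}(f).\tag{2}
$$

**Condition (A).** Condition (i) asks an invariance to extend to every domain, whereas (A) asks for one. It holds automatically if some training domain is clean and its input marginal dominates the others. The learner need not know which domain this is. Section 2.3 shows that the clean domain need not be observed at all.

**Condition (B).** The mechanism is noise-identifiable whenever $V(z)=\int u\,dQ_z$ for some measurable $u\ge0$. This covers

- additive noise with an arbitrary nonlinear mean, with $u$ constant;
- Poisson responses, with $u(y)=y$;
- multiplicative noise $Y=m(z)\varepsilon$, $\mathbb E\varepsilon=1$, with $u(y)=(1-1/\mathbb E\varepsilon^2)y^2$.

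**Conditions (C) and (D).** Condition (C) concerns the whole input, unlike (ii), but it is already implied by TF's hypotheses, as shown next. For a scalar response, (D) holds with two features, however large $d_1$ is.

**Theorem 2 contains TF's theorem.** Under TF's hypotheses, every $\Phi\in\mathcal I_{tr}$ is a function of $x_1$ (TF, Lemma 4). Hence $(\Phi(X),Y)$ has the same law under $\bar P$ and $C^{\bar P_X}$, which gives (A) and (B). Condition (iii) gives (D). If (C) failed, we could add a continuous bump supported in a $\bar P_X$-null ball to the first coordinate of $x\mapsto(x_1,0)$. The result would be a training invariance that depends on $x_2$, a contradiction.

### 2.2 Case II: Cross Entropy Loss

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. Predictions are probability vectors, and $l(a,y)=-\log a_y$. Let $m(z)$ be the probability vector of $Q_z$, assumed continuous. Define $f^I$, $V$ and noise-identifiability as above, so that $V$ is the entropy. Moment conditions are void in this case.

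**Theorem 3 (o.o.d. optimality under the cross entropy loss).** *If (A), (B) and (C) hold and $d_{\mathcal H}\ge\min\{d_1,k-1\}$, then (2) holds.*

Deterministic labels are allowed. In Case II, "(D)" will refer to this dimension bound.

### 2.3 Two Training Domains Can Meet the Conditions

We first give explicit criteria for (A). In Case I, call a domain $P$ *analytic* if $Y$ has a conditional Lebesgue density $p(y|x)$ that extends to an entire function of $y\in\mathbb C^{d_{\mathcal Y}}$, with
$$
\int\sup_{\zeta\in\mathbb C^{d_{\mathcal Y}},\,\|\zeta\|\le r}|p(\zeta|x)|\ P_X(dx)<\infty\qquad\text{for all }r>0.\tag{3}
$$

**Theorem 4 (explicit criteria).** *Suppose that $\bar P_X\ll\nu$ and that, for some real numbers $c_e$ and some $J\subset\mathcal Y$,*
$$
C^\nu=\sum_{e=1}^Kc_eP^e\quad\text{as measures on }\mathcal X\times J.\tag{4}
$$
*Then (A) holds in each of the following cases.*

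- *(a) $J=\mathcal Y$.*
- *(b) We are in Case I, $J$ is a nonempty open set, $C^\nu$ and $P^1$ are analytic, and $\bar P_X\ll P^1_X$.*

**Example (two strengths of one shortcut).** Let $P^e=(1-\alpha_e)C^\nu+\alpha_eS$ for $e=1,2$. Here $S\in\mathcal E$ is arbitrary with $S_X\ll\nu$, and $\alpha_1\ne\alpha_2$. Then $C^\nu=(\alpha_2P^1-\alpha_1P^2)/(\alpha_2-\alpha_1)$, so (a) applies.

**Example (a saturating measurement).** In the product setting, let $X_1\sim\mu$ have full support, and let $m\in L^2(\mu)$ be any continuous real function. Let $\varepsilon$ and $\xi$ be standard Gaussian noises, independent of each other and of $X_1$. For $b\in\mathbb R^{d_2}\setminus\{0\}$ and $t\in\mathbb R$, define
$$
Y=m(X_1)+\varepsilon,\qquad
X_2=\begin{cases}bY+\xi&\text{in }P^1,\\ b\max\{Y,t\}+\xi&\text{in }P^2.\end{cases}
$$
On $\{y<t\}$, the domain $P^2$ agrees with $C^\nu$ for $\nu=\mu\otimes N(bt,I)$. All three input marginals are equivalent. The Gaussian density satisfies $|\varphi(u+iv)|=\varphi(u)e^{\|v\|^2/2}$. This gives (3) for $C^\nu$, and also for $P^1$ after integrating the joint density $\varphi(y-m(x_1))\varphi(x_2-by)$ against $\mu(dx_1)dx_2$.

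Since $V$ is constant, (2) holds for all $d_1,d_2,b,t$ once $d_{\mathcal H}\ge2$. Unconstrained minimization of the training risk does not return $f^I$, because $\mathbb E[\varepsilon\,b^\top X_2]>0$ in both domains.

The next theorem needs neither the structure (4) nor noise-identifiability. Fix a probability measure $\gamma$ with full support in $\mathcal X$. In Case I, assume that $Y$ has a finite second moment under $C^\gamma$; this can always be arranged by passing to an equivalent measure. Define
$$
\mathcal D_\gamma:=\{P\in\mathcal E:\ P\ll\gamma\otimes\lambda,\ \|P\|<\infty\}.
$$
In Case I, $\lambda$ is Lebesgue measure and $\|P\|=\int(1+\|y\|^2)\,d|P|$. In Case II, $\lambda$ is counting measure and $\|P\|$ is the total variation norm. The set $\mathcal D_\gamma$ is closed in a weighted $L^1$ space, and hence is complete.

**Theorem 5 (generic training domains).** *Let $K\ge2$. In Case I, assume that every $Q_z$ has a Lebesgue density. In Case II, assume that $\gamma$ is purely atomic and that every $Q_z$ charges at least two labels. Then there is a dense $G_\delta$ set of tuples $(P^1,\dots,P^K)\in\mathcal D_\gamma^K$ with the following properties.*

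1. *Every Borel invariance of $\mathcal E_{tr}$, of any dimension, is $\gamma$-almost everywhere a Borel function of $\pi(x)$.*
2. *Conditions (A), (B) and (C) hold. Hence (D) alone implies (2).*

### 2.4 Sharpness of the Conditions

**Theorem 6 (sharpness).** *Consider the product setting.*

- *(a) In either case, suppose that every $Q_z$ has a density with respect to $\lambda$ and that $Q$ is not noise-identifiable. Then there are two training domains, one of them clean, that satisfy (A) and (C) and for which $f^I$ does not solve (1), whatever $d_{\mathcal H}$ is.*
- *(b) In Case I, let $d_{\mathcal H}<\min\{d_1,d_{\mathcal Y}+1\}$. Then there are a mechanism satisfying (iv) and training domains satisfying (A), (B) and (C) for which no feasible predictor of (1) minimizes the o.o.d. risk.*

So, among mechanisms with densities, (A), (C) and (D) imply (2) for all training sets if and only if $Q$ is noise-identifiable.

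### 2.5 Novelty and Significance

**Training domains.** The infeasible condition $\mathcal I_{tr}=\mathcal I$ is replaced by one that two domains satisfy. In TF's regression setting, take $\gamma$ equivalent to Lebesgue measure. Theorem 5 then gives their conclusion for a generic pair of domains with densities, with both (i) and (ii) deleted from the hypotheses.

**Range of invariances.** We impose no linearity, smoothness or complexity bound on the features. The proofs of Theorems 4 and 5 apply to all Borel maps.

**Feature dimension.** The sharp requirement is bounded in terms of the response alone.

**Setting of domains.** The invariant input $\pi(X)$ may be nonlinear, and $\mathcal X$ need not split into invariant and spurious factors.

## 3 Previous Works

The domain set and the minimax property of $f^I$ (Lemma 7) are due to Rojas-Carulla et al. (2018). Koyama and Yamaguchi (2021) extended that property to nonlinear features under a controllability condition, which places suitable clean domains in $\mathcal E$. Ahuja et al. (2021) also assume that $\mathcal E$ contains a domain in which the invariant feature is sufficient. These papers use clean domains to show that $f^I$ is minimax. We use one to show that the training problem (1) selects $f^I$. Makar et al. (2022) and Puli et al. (2022) construct an unconfounded distribution from nuisance annotations and train on it. In our results the clean domain appears only in the analysis.

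Peters et al. (2016), Arjovsky et al. (2019) and Rosenfeld et al. (2021) give identification conditions in linear models. Arjovsky et al. (2019, Section 4.2) also ask when few domains suffice for nonlinear features. Gu et al. (2024) treat nonparametric regression, with invariance imposed on subsets of the observed variables. Lai and Wang (2024) obtain o.o.d. optimality for a total variation penalty whose weight depends on $\Phi$ and which is evaluated over all domains.

Kamath et al. (2021) show that two domains suffice in the two-bit model, and that almost every pair suffices in analytically parametrized families on finite spaces. Their result is the closest predecessor of Theorem 5. Its proof takes a union over the finitely many subsets of $\mathcal X$, which is not available here. They also observe that IRM can choose a wrong invariant predictor because risks vary between domains. Theorem 6(a) exploits the same effect. Generic completeness in instrumental variable models (Andrews, 2017) is an analogue of Theorem 5 for a linear identification problem.

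Extrapolating to affine combinations of training domains is an idea of Krueger et al. (2021), and Theorem 4(a) is its elementary counterpart for conditional laws. Lemma 8 is a version of the known principle that typical continuous functions are injective on large sets; see Tsirelson (2013, Section 12). We prove the version that we need.

## 4 Proofs

### 4.1 Proof Sketch of the Main Theorems

Suppose that $\Phi$ is also invariant in a clean domain. We reweight that domain by a function of $\Phi(x)$ so that $(\Phi(X),Y)$ has the same law as in the pooled training data. The reweighted domain is still clean, so $f^I$ is optimal in it. It also has the same law of $Y$ as the training data, so by (B) it gives $f^I$ the same risk. Hence no feasible predictor beats $f^I$ in training.

To make $f^I$ feasible in low dimension, we store its value in $d_{\mathcal Y}$ coordinates. One further continuous coordinate encodes all of $\pi(X)$ outside a null set.

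Theorem 4(b) extends invariance to the clean domain by analytic continuation in $y$. For Theorem 5 in Case I, we perturb one domain by a small, rapid oscillation in $y$, which exposes every feature correlated with a given spurious direction.

### 4.2 Proofs of Proposition 1 and Theorems 2 and 3

Let $\Delta(a,a')=\|a-a'\|^2$ in Case I and $\Delta(a,a')=\mathrm{KL}(a\|a')$ in Case II. In both cases $\Delta\ge0$, with equality only if $a=a'$. For every $\nu$, every measurable $f$ and every $P\in\mathcal E$,
$$
\mathcal R^{C^\nu}(f)=\int V\circ\pi\,d\nu+\int\Delta(f^I,f)\,d\nu,
\qquad
\mathcal R^P(f^I)=\int V\circ\pi\,dP_X.\tag{5}
$$
We use three lemmas.

**Lemma 7.** *The predictor $f^I$ minimizes the o.o.d. risk. If $V$ is constant, it is the only minimizer.*

**Lemma 8.** *Let $\mu$ be a probability measure on $\mathbb R^n$, and let $a,b$ be points of zero $\mu$-mass. There are a continuous $\psi:\mathbb R^n\to\mathbb R$ with $\psi(a)=\psi(b)$ and a Borel $\theta:\mathbb R\to\mathbb R^n$ such that $\theta(\psi(z))=z$ for $\mu$-almost every $z$.*

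**Lemma 9.** *Assume (A) and (B), and let $\Phi\in\mathcal I_{tr}$. There is a probability measure $\nu'$ with $\bar P_X\ll\nu'$ such that, for every measurable $w$,*
$$
\mathcal R^{\bar P}(w\circ\Phi)=\mathcal R^{\bar P}(f^I)+\int\Delta(f^I,w\circ\Phi)\,d\nu'.\tag{6}
$$

**Proof of Lemma 7.** For $P\in\mathcal E$ and any $f$, (5) gives
$$
\mathcal R^P(f^I)\le\mathcal R^{C^{P_X}}(f)\le\mathcal R^{o.o.d.}(f).
$$
Taking the supremum over $P$ proves the first claim. If $V$ is constant, then $\mathcal R^{o.o.d.}(f^I)=V$. If $f(x)\ne f^I(x)$ at some $x$, the risk of $f$ in $C^{\delta_x}$ exceeds $V$. ∎

**Proof of Lemma 8.** Choose a countable dense set $T\subset\mathbb R$ such that all hyperplanes $\{z_i=t\}$ with $t\in T$ are $\mu$-null. By inner regularity, there are increasing compact sets $F_j$ that avoid $a$, $b$ and these hyperplanes, with $\mu(F_j)\to1$.

Consider the Banach space of bounded continuous functions with $\psi(a)=\psi(b)$. Let $U_j$ consist of those for which
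$$
\psi(z)\neq\psi(z')\quad\text{whenever }z,z'\in F_j\text{ and }\|z-z'\|\ge1/j.
$$
By compactness, $U_j$ is open.

To see that it is dense, fix $\psi$ and $\epsilon>0$. Finitely many of the hyperplanes cut $F_j$ into disjoint compact pieces of diameter less than $1/j$, on each of which $\psi$ oscillates by less than $\epsilon$. Assign distinct constants to the pieces, each within $2\epsilon$ of $\psi$ on its piece. Consider the function equal to the constant minus $\psi$ on each piece, and to $0$ at $a$ and $b$. By Tietze's theorem it has a continuous extension bounded by $2\epsilon$. Adding this extension to $\psi$ gives an element of $U_j$.

Baire's theorem now provides $\psi\in\bigcap_jU_j$, which is injective on $\bigcup_jF_j$. Its inverse is continuous on each compact set $\psi(F_j)$, and hence Borel on their union. Extend the inverse by $0$ to obtain $\theta$. ∎

**Proof of Lemma 9.** Take $\nu$ from (A), with $\nu=\bar P_X$ if the second alternative in (B) holds. Let $\kappa$ be the common conditional law of $Y$ given $\Phi(X)$. Since $\bar P_X\ll\nu$, the derivative $g=d\Phi_*\bar P_X/d\Phi_*\nu$ exists. Set $\nu'(dx)=g(\Phi(x))\,\nu(dx)$. This is a probability measure. As $g\circ\Phi>0$ holds $\bar P_X$-almost everywhere, we have $\bar P_X\ll\nu'$.

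Under $C^{\nu'}$, the law of $(\Phi(X),Y)$ is
$$
g(h)\,\Phi_*\nu(dh)\,\kappa(h,dy)=\Phi_*\bar P_X(dh)\,\kappa(h,dy),
$$
which is its law under $\bar P$. Therefore (5) yields
$$
\mathcal R^{\bar P}(w\circ\Phi)=\mathcal R^{C^{\nu'}}(w\circ\Phi)=\int V\circ\pi\,d\nu'+\int\Delta(f^I,w\circ\Phi)\,d\nu'.
$$
It remains to show that $\int V\circ\pi\,d\nu'=\int V\circ\pi\,d\bar P_X$. If $Q$ is noise-identifiable, this holds because $C^{\nu'}$ and $\bar P$ belong to $\mathcal E$ and have the same law of $Y$. If $\nu=\bar P_X$, then $\nu'=\bar P_X$. ∎

**Proof of Proposition 1.** Let $\mu$ be a mixture, with positive weights, of the training laws of $X_1$. The set of pairs $(a,b)$ with $Q_a\ne Q_b$ is open and nonempty, and $\mu$ has countably many atoms. We can therefore choose such a pair with $\mu(\{a,b\})=0$.

Take $\psi,\theta$ from Lemma 8, and put $\Phi(x)=(\psi(x_1),0,\dots,0)$. In each training domain, $X_1$ and $\Phi(X)$ determine each other almost surely. Thus $h\mapsto Q_{\theta(h_1)}$ is a common conditional law, and $\Phi\in\mathcal I_{tr}$.

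In the two clean domains concentrated at $(a,0)$ and $(b,0)$, the feature takes the same constant value, while $Y$ has laws $Q_a\ne Q_b$. Hence $\Phi\notin\mathcal I$. ∎

**Proof of Theorems 2 and 3.**

*Step 1: $f^I$ is feasible.* In each construction, unused feature coordinates are set to zero.

If $d_{\mathcal H}\ge d_1$, take $\Phi=\pi$ and $w=m$.

In Case I with $d_{\mathcal H}\ge d_{\mathcal Y}+1$, apply Lemma 8 to $\pi_*\bar P_X$. Take $\Phi=(m\circ\pi,\psi\circ\pi)$, and let $w$ return the first $d_{\mathcal Y}$ coordinates. In every training domain, $\Phi(X)$ and $\pi(X)$ determine each other almost surely. So $h\mapsto Q_{\theta(h_{d_{\mathcal Y}+1})}$ is a common conditional law.

In Case II with $d_{\mathcal H}\ge k-1$, let $\Phi$ consist of the first $k-1$ coordinates of $f^I$. Let $w$ append the coordinate that makes the sum one, and then project onto the simplex. The feature $\Phi(X)$ is a function of $\pi(X)$, and $Q_{\pi(X)}=w(\Phi(X))$. By the tower property, $w$ is a common conditional law.

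In all three cases, $\Phi\in\mathcal I_{tr}$, $w\in\mathcal W$ and $w\circ\Phi=f^I$.

*Step 2: $f^I$ is the only solution.* The objective in (1) equals $K\mathcal R^{\bar P}$, and $\mathcal R^{\bar P}(f^I)<\infty$. By (6), no feasible predictor has a smaller objective than $f^I$. If $w\circ\Phi$ has the same objective, then $w\circ\Phi=f^I$ holds $\nu'$-almost everywhere, and hence $\bar P_X$-almost everywhere. Both functions are continuous, so by (C) they agree everywhere.

Lemma 7 gives the inclusion in (2). ∎

### 4.3 Proof of Theorem 4

Let $\Phi$ be a Borel invariance of $\mathcal E_{tr}$ with common conditional law $\kappa$. Put $N=\Phi_*\nu$. Since $\bar P_X\ll\nu$, we can write $\sum_ec_e\Phi_*P^e_X=sN$ with $s\in L^1(N)$. By (4), the law of $(\Phi(X),Y)$ under $C^\nu$ equals
$$
s(h)\,N(dh)\,\kappa(h,dy)\quad\text{on }\mathcal H\times J.\tag{7}
$$

(a) If $J=\mathcal Y$, comparing the marginals on $\mathcal H$ gives $s=1$. So $\kappa$ is also a conditional law under $C^\nu$.

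(b) Let $P$ be an analytic domain, and disintegrate $P_X$ along $\Phi$. Then
$$
r(h,y)=\int p(y|x)\,P_X(dx\mid\Phi=h)
$$
is a conditional density of $Y$ given $\Phi(X)=h$. By (3) and Tonelli's theorem, for almost every $h$ the supremum of $|p(\cdot|x)|$ over each complex ball is integrable under $P_X(\cdot\mid\Phi=h)$. For such $h$, the function $r(h,\cdot)$ is entire. On the exceptional null set, replace it by a Gaussian density.

Let $r_0$ and $r_1$ be the densities obtained in this way from $C^\nu$ and $P^1$. Because $\bar P_X\ll P^1_X$, we may take $\kappa(h,dy)=r_1(h,y)\,dy$. By (7), for $N$-almost every $h$,
$$
r_0(h,y)=s(h)\,r_1(h,y)\quad\text{for almost every }y\in J.
$$
Both sides are entire in $y$, so the equality holds on all of $\mathbb R^{d_{\mathcal Y}}$. Integrating in $y$ gives $s(h)=1$. Thus $\kappa$ is a conditional law under $C^\nu$ as well. ∎

### 4.4 Proof of Theorem 5

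It suffices to find a dense $G_\delta$ set of pairs $(P^1,P^2)$ with property 1. Indeed, an invariance of $K$ domains is an invariance of the first two. Property 1 implies that $(\Phi(X),Y)$ has the same law under $\bar P$ and $C^{\bar P_X}$, which gives (A) and (B). For each nonempty set $U$ in a countable base of $\mathcal X$, the condition $P^1_X(U)>0$ is open. It is dense, because we can mix in a small amount of $C^\gamma$. Intersecting with these sets gives (C).

**Case I.** Expectations and $L^1$ norms below are taken under $\gamma$. Let
$$
\Xi=\{\xi:\mathcal X\to[-1,1]\text{ Borel}:\ \mathbb E[\xi\mid\pi]=0\}.
$$
For $\xi\in\Xi$ and $\epsilon\in(0,1)$, let $G(\xi,\epsilon)$ be the set of pairs all of whose Borel invariances satisfy
$$
\gamma\big(|\mathbb E[\xi\mid\Phi]|>\epsilon\big)\le\epsilon.
$$
Steps 1 and 2 show that $G(\xi,\epsilon)$ has dense interior.

*Step 1: a perturbation.* Fix $(P^1,P^2)\in\mathcal D_\gamma^2$ and $\sigma\in(0,1)$. With $y_1$ the first coordinate of $y$, define
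$$
S^1=(1-\sigma)P^1+\sigma\big(1+\xi(x)\cos\omega y_1\big)C^\gamma,\qquad S^2=(1-\sigma)P^2+\sigma C^\gamma .
$$
Since $\mathbb E[\xi\mid\pi]=0$, the nonnegative factor $1+\xi(x)\cos\omega y_1$ does not change the law of $(\pi(X),Y)$. So $S^1,S^2\in\mathcal D_\gamma$. Moreover, $\|S^e-P^e\|\le\sigma(\|P^e\|+2\|C^\gamma\|)$ for every $\omega$.

Put $L=4/\epsilon$. Choose $\delta\in(0,\sigma/L)$ so small that
$$
2L\delta+\frac{2L^2\delta}{\sigma-L\delta}\le\frac{\sigma\epsilon}{2}.\tag{8}
$$
For $P\in\mathcal D_\gamma$ with density $p(x,y)$, write $\widehat P(x,\omega)=\int e^{i\omega y_1}p(x,y)\,dy$. Then
$$
\|\widehat P(\cdot,\omega)-\widehat{P'}(\cdot,\omega)\|_1\le\|P-P'\|.
$$
By the Riemann–Lebesgue lemma and dominated convergence, $\widehat P(\cdot,\omega)\to0$ in $L^1$ as $\omega\to\infty$. Apply this to $P^1$, $P^2$ and $C^\gamma$, and use $e^{i\omega y_1}\cos\omega y_1=(1+e^{2i\omega y_1})/2$. We can then fix $\omega$ such that
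$$
\|\widehat{S^1}(\cdot,\omega)-\sigma\xi/2\|_1\le\delta,\qquad\|\widehat{S^2}(\cdot,\omega)\|_1\le\delta.\tag{9}
$$

*Step 2: a neighborhood of the perturbed pair lies in $G(\xi,\epsilon)$.* Let $T^e\in\mathcal D_\gamma$ satisfy $\|T^e-S^e\|<\delta$ for $e=1,2$. Let $\Phi$ be any Borel invariance of $(T^1,T^2)$, with common conditional law $\kappa$. Set
$$
a_e=\mathbb E[\widehat{T^e}(\cdot,\omega)\mid\Phi],\qquad g_e=\mathbb E[\widehat{T^e}(\cdot,0)\mid\Phi].
$$
Testing against bounded functions of $\Phi$ shows that $a_e=g_e\int e^{i\omega y_1}\kappa(\Phi,dy)$. Consequently,
$$
g_2a_1=g_1a_2\quad\gamma\text{-almost everywhere}.\tag{10}
$$
Conditional expectation is a contraction on $L^1$. From (9) and $\widehat{S^2}(\cdot,0)\ge\sigma$, we obtain
$$
\big\|a_1-\tfrac\sigma2\mathbb E[\xi\mid\Phi]\big\|_1\le2\delta,\qquad\|a_2\|_1\le2\delta,\qquad\|(\sigma-g_2)_+\|_1\le\delta,\qquad\|g_1\|_1=1.
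$$
Apply Markov's inequality to each of these four bounds. Outside a set of measure at most $4/L=\epsilon$,
$$
\big|a_1-\tfrac\sigma2\mathbb E[\xi\mid\Phi]\big|\le2L\delta,\qquad|a_2|\le2L\delta,\qquad g_2\ge\sigma-L\delta,\qquad g_1\le L.
$$
At such points, (10) gives $|a_1|\le2L^2\delta/(\sigma-L\delta)$, and then (8) gives $|\mathbb E[\xi\mid\Phi]|\le\epsilon$. Hence $(T^1,T^2)\in G(\xi,\epsilon)$. Since $\sigma$ was arbitrary, $G(\xi,\epsilon)$ has dense interior.

*Step 3: conclusion.* Choose a countable $L^1$-dense subset of $\Xi$. Intersect the interiors of $G(\xi,1/n)$ over this subset and all $n\ge2$. By Baire's theorem, the intersection is a dense $G_\delta$ set. Every invariance $\Phi$ of a pair in this set satisfies $\mathbb E[\xi\mid\Phi]=0$ for all $\xi\in\Xi$.

For a Borel $u:\mathcal H\to[0,1]$, take $\xi=u(\Phi)-\mathbb E[u(\Phi)\mid\pi]\in\Xi$. Then $\mathbb E\xi^2=\mathbb E[\xi\,u(\Phi)]=0$. So $u(\Phi)$ is almost everywhere a Borel function of $\pi$. Taking $u$ to be the logistic function of each coordinate proves property 1.

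**Case II.** Fix distinct atoms $x,x'$ of $\gamma$ with $\pi(x)=\pi(x')$. Let $\mathcal A$ be the family of sets of atoms that contain $x$ but not $x'$. It is compact under pointwise convergence of indicators. For a pair $(P^1,P^2)$ and $A\in\mathcal A$, put
$$
v_e(A)=\big(P^e(A\times\{y\})\big)_{y=1}^k\in\mathbb R^k .
$$
Let $G(x,x')$ be the set of pairs for which $v_1(A)$ and $v_2(A)$ are linearly independent for every $A\in\mathcal A$. These vectors are jointly continuous in the pair and in $A$. By compactness, $G(x,x')$ is open.

To prove density, first approximate each $P^e$ by a finitely supported element of $\mathcal D_\gamma$. For this, condition on $\pi(X)$ lying in a large finite set. Then, in each remaining fiber of $\pi$, move the mass of all but finitely many atoms to one atom of that fiber, keeping the labels. Both operations preserve $\mathcal E$. After mixing in a small amount of $C^{\delta_x}$, both domains charge $(x,y)$ whenever $Q_{\pi(x)}$ charges $y$.

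Fix such a label $y_0$. In $P^1$, move a small mass $t$ from $(x,y_0)$ to $(x',y_0)$. The result remains in $\mathcal D_\gamma$, and each $v_1(A)$ becomes $v_1(A)-t\mathbf e_{y_0}$. The vector $v_2(A)$ has at least two positive entries, so its span does not contain $\mathbf e_{y_0}$. Hence at most one $t$ makes the two vectors dependent. By finite support, only finitely many pairs $(v_1(A),v_2(A))$ occur. So all but finitely many small $t$ give a pair in $G(x,x')$.

Intersect the countably many sets $G(x,x')$, and let $\Phi$ be an invariance of a pair in the intersection. Suppose that $\Phi(x)\ne\Phi(x')$ for two atoms in one fiber of $\pi$. The set $A$ of atoms on which $\Phi$ equals $\Phi(x)$ then belongs to $\mathcal A$. Both $v_1(A)$ and $v_2(A)$ are multiples of $\kappa(\Phi(x),\cdot)$, a contradiction. So $\Phi$ is a function of $\pi$ on the atoms. ∎

### 4.5 Proof of Theorem 6

**(a)** *Step 1: the domains.* Since $Q$ is not noise-identifiable, there are laws $\rho,\rho'$ of $X_1$ that induce the same law of $Y$, with finite second moment, and satisfy
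$$
v':=\int V\,d\rho'<v:=\int V\,d\rho<\infty.
$$
Average both with one full-support measure under which $Y$ has a finite second moment. We may thus assume that $\rho$ has full support.

Take $\psi,\theta$ from Lemma 8 for $\rho'$, and let $j(z)=(\psi(z),0,\dots,0)\in\mathbb R^{d_2}$. Let $\nu_0$ be the law of $(Z,j(Z))$ for $Z\sim\rho'$. For $\eta\in(0,1)$, put
$$
\tau=\tfrac12\big(j_*\rho'+N(0,I)\big),\qquad\nu=(1-\eta)\nu_0+\eta\,\rho\otimes\tau,\qquad P^1=C^\nu.
$$
Define $P^2\in\mathcal E$ as follows. Draw $X_1\sim\rho$, then $Y\sim Q_{X_1}$, and then $X_2$ from the conditional law of $X_2$ given $Y$ under $P^1$. The two domains have the same law of $Y$, and hence the same law of $(X_2,Y)$.

Under $P^1$, the law of $(X_2,Y)$ is absolutely continuous with respect to $\tau\otimes\lambda$. So the conditional law of $X_2$ given $Y$ is almost surely dominated by $\tau$. It follows that $P^2_X\ll\rho\otimes\tau\ll\nu$. Thus (A) holds with the clean training domain $P^1$. Condition (C) holds because $\rho\otimes\tau$ has full support.

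*Step 2: a feasible predictor that beats $f^I$.* Let $\Phi(x)$ be the first coordinate of $x_2$, padded with zeros. By Step 1 it is a training invariance, and any $w\circ\Phi$ has the same risk in both domains.

Under $C^{\nu_0}$, the measurable predictor $m\circ\theta$ applied to this coordinate has risk $v'$. Fix $0<\epsilon<(v-v')/2$. There is a continuous $w$ whose risk under $C^{\nu_0}$ is at most $v'+\epsilon$ and whose risk $M$ under $C^{\rho\otimes\tau}$ is finite. In Case I, approximate $m\circ\theta$ in $L^2(\psi_*\rho')$ by a bounded continuous function. In Case II, use a continuous simplex-valued approximation, mixed with a small fixed amount of the uniform vector. Neither $w$ nor $M$ depends on $\eta$.

The objective of $w\circ\Phi$ is at most $2(v'+\epsilon)+2\eta M$. The objective of $f^I$ is $(1-\eta)v'+\eta v+v\ge v'+v$. For small $\eta$, the former is strictly smaller.

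**(b)** We use mechanisms with constant $V$, and clean training domains with nondegenerate Gaussian inputs. Then (A), (B) and (C) hold. By Lemma 7, it suffices to show that $f^I$ is infeasible. We use invariance of domain: a continuous injection $\mathbb R^n\to\mathbb R^n$ is open, and consequently there is no continuous injection from $\mathbb R^n$ into a Euclidean space of lower dimension.

First suppose that $d_{\mathcal H}<n:=\min\{d_1,d_{\mathcal Y}\}$. Take $Q_z=N(m(z),I)$ with $m(z)=(z_1,\dots,z_n,0,\dots,0)$. If $w\circ\Phi=f^I$, then $\Phi$ is injective on a copy of $\mathbb R^n$, which is impossible.

The remaining case is $d_{\mathcal H}=d_{\mathcal Y}<d_1$. Write $x=(u,s)$, where $u$ consists of the first $d_{\mathcal Y}$ coordinates. The next coordinate $s_1$ still belongs to $x_1$. Choose distinct continuous densities $q_0,q_1$ on $\mathbb R^{d_{\mathcal Y}}$, each with mean zero and identity covariance. With $\alpha$ the logistic function, let the mechanism have density
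$$
(1-\alpha(s_1))\,q_0(y-u)+\alpha(s_1)\,q_1(y-u).
$$
Then $f^I(u,s)=u$ and $V=d_{\mathcal Y}$. Let the input be standard Gaussian in $P^1$, and shift the mean of $s_1$ by one in $P^2$. The two domains have different values of $\mathbb E\,\alpha(s_1)$. Their conditional laws of $Y$ given $u$ therefore differ at every $u$, so $u$ is not an invariance.

Suppose that $w(\Phi(u,s))=u$ with $w$ and $\Phi$ continuous. For each $s$, the map $\Phi_s=\Phi(\cdot,s)$ is a continuous injection of $\mathbb R^{d_{\mathcal Y}}$ into itself, so its image is open. The image equals $\{h:\Phi_s(w(h))=h\}$, so it is also closed. Hence $\Phi_s$ is onto, $w$ is a homeomorphism, and $\Phi(u,s)=w^{-1}(u)$ for all $s$. Since $u$ is not an invariance, neither is $\Phi$. ∎

## 5 Conclusions

The o.o.d. optimality of IRM does not require the training invariances to coincide with those of all domains. For a noise-identifiable mechanism and covering training domains, it is enough that they extend to one clean domain. Two training domains can enforce this extension. In regression with densities, a generic pair yields optimality even without noise-identifiability. A feature dimension of $\min\{d_1,d_{\mathcal Y}+1\}$ suffices and cannot be lowered in general.

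The results have three limitations. First, like TF's theorem, they concern the population problem with exact invariance of the whole conditional law. They do not cover invariance of conditional means alone, or the IRMv1 penalty. Second, Theorems 4(b) and 5 give no sample complexity, and the differences between domains that they exploit can be very small. Third, the classification part of Theorem 5 requires atomic inputs. For finite labels, continuous inputs and a mechanism that is not noise-identifiable, we give no general two-domain guarantee, and Theorem 6(a) shows that a clean training domain alone does not ensure recovery of $f^I$.

## References

- K. Ahuja, J. Wang, A. Dhurandhar, K. Shanmugam and K. R. Varshney (2021). Empirical or invariant risk minimization? A sample complexity perspective. *ICLR*.
- D. W. K. Andrews (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199.
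- M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Y. Gu, C. Fang, P. Bühlmann and J. Fan (2024). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.
- P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS*.
- M. Koyama and S. Yamaguchi (2021). When is invariance useful in an out-of-distribution generalization problem? arXiv:2008.01883.
- D. Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation (REx). *ICML*.
- Z.-R. Lai and W. Wang (2024). Invariant risk minimization is a total variation model. *ICML*.
- M. Makar et al. (2022). Causally motivated shortcut removal using auxiliary labels. *AISTATS*.
- J. Peters, P. Bühlmann and N. Meinshausen (2016). Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B* 78.
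- A. Puli, L. H. Zhang, E. K. Oermann and R. Ranganath (2022). Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. *ICLR*.
- M. Rojas-Carulla, B. Schölkopf, R. Turner and J. Peters (2018). Invariant models for causal transfer learning. *JMLR* 19.
- E. Rosenfeld, P. Ravikumar and A. Risteski (2021). The risks of invariant risk minimization. *ICLR*.
- S. Toyota and K. Fukumizu (2024). Out-of-distribution optimality of invariant risk minimization. *TMLR*. arXiv:2307.11972.
- B. Tsirelson (2013). *Measure and category*. Lecture notes, Tel Aviv University.
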